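# Optimal Identification of Read-Once Functions over Arbitrary Finite Bases with Relevance Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relevance query asks whether a given variable is relevant to a given projection of an unknown Boolean function. We show that $n$-variable functions that are read-once over arbitrary gates of fan-in at most $\ell$ can be exactly identified by a randomized algorithm that makes $2^{O(\ell)}n\log n$ membership and relevance queries and runs in time $2^{O(\ell)}n^{O(1)}$. Hence the information-theoretic bound $\Omega(n\log n)$ is tight for every finite basis containing conjunction and disjunction, and gates of logarithmic fan-in can be handled in polynomial time. The previous bound was $O(n^{\ell+2})$. With subcube identity queries in place of relevance ones, the exponent must grow with $\ell$.

**Keywords:** query learning, exact identification, read-once Boolean function, relevant variable, finite basis, modular decomposition.

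## 1 Introduction

We study the number of queries needed to identify a function that is *read-once* over a finite basis, that is, expressible by a formula over this basis with no repeated variable. Every finite basis is contained in some $B_\ell$, the set of all Boolean functions of at most $\ell$ variables. An algorithm is given $\ell$ and a set of $n$ variables. It may ask two kinds of yes–no questions about the target function $f$:

(MQ) what is the value of $f$ on a given vector?

(RQ) is a given variable relevant to the projection $f_p$ induced by a given partial assignment $p$?

These are *membership* and *relevance queries*. The latter were introduced by Chistikov [6], who identified read-once functions over $\{\wedge,\vee,\neg\}$ with $O(n^2)$ queries. He also gave an algorithm that makes $O(n\log^2 n)$ queries to a stronger oracle, which counts the relevant variables of $f_p$. The lower bound in [6] is $\Omega(n\log n)$ bits.

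We prove that this lower bound is attained over every finite basis. Our randomized algorithm identifies read-once functions over $B_\ell$ with $2^{O(\ell)}n\log n$ queries in time $2^{O(\ell)}n^{O(1)}$ (Theorem 1). Exponential dependence on $\ell$ is necessary, so polynomial identification is possible exactly when $\ell=O(\log n)$. Without randomness, $2^{O(\ell)}n^2$ queries suffice in general, and $2^{O(\ell)}n\log n$ suffice if no gate has a two-variable parity as a projection (Theorem 2). The second case includes all unate bases.

In earlier work on $B_\ell$, the fan-in appears in the exponent of $n$. Bshouty, Hancock and Hellerstein [4], generalizing [1], use $O(n^{\ell+2})$ membership queries and $n$ equivalence queries. Chistikov and Voronenko [8,7] replace the equivalence queries with $O(n^{\ell+1})$ *subcube identity queries*, which ask whether $f_p$ is constant. Such a query can be answered with $n$ relevance queries. This gives $O(n^{\ell+2})$, the best previous bound we know in our model. Even checking a known function with membership queries can take $\Theta(n^\ell)$ queries [7]. Subcube parity queries fail to be polynomial as soon as the basis goes beyond $\{\wedge,\vee,\neg\}$ [13].

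The growing exponent is not an artifact of those algorithms. For fixed $\ell$, we show that $\Omega(n^{\lfloor \ell/2\rfloor})$ membership and subcube identity queries are necessary (Theorem 3). Thus it is the ability to ask about one particular variable that removes $\ell$ from the exponent.

Several ingredients are borrowed. We reconstruct $f$ along a growing sequence of projections, as in [5,6]. Amortizing the cost of splitting a node over the whole run is an idea of [6]. Transitivity of the relation "fixing $x$ makes $y$ irrelevant" is due to Subbotovskaya [12]. Binary search between two vectors is a standard device [3]. The main new tool is a system of certificates for conjunction nodes. They are checked against $f$ itself rather than against the current projection, so they remain valid when the projection grows.

## 2 Preliminaries

Throughout, $\ell\ge2$, logarithms are binary, and hidden constants are absolute unless $\ell$ is said to be fixed. By $R(g)$ we denote the set of variables relevant to $g$. A partial assignment $p$ *kills* $x$ in $g$ if $x\notin R(g_p)$. If $g$ is not named, it is the target $f$.

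A nonempty set $A$ of variables is a *module* of $g$ if $g=H(g[A],Y)$, where $g[A]$ is a Boolean function of $A$ and $Y$ consists of the other variables. If $A$ contains a relevant variable, then $g[A]$ is unique up to negation. We call its value the value of $A$. The *status* of $A$ under $p$ is $0$, $1$ or "nonconstant", according to the function $g[A]_p$. The following is immediate.

**Claim 1.** *Let $A$ be a module of $g$.*

*(a) Whether $p$ kills a variable outside $A$ depends on the part of $p$ inside $A$ only through the status of $A$.*

*(b) A variable of $A$ is relevant to $g_p$ iff it is relevant to $g[A]_p$ and $H_p$ depends on its first argument. In particular, if $p$ assigns nothing in $A$ and kills one relevant variable of $A$, it kills all of $A$.*

We use the decomposition theorem of Ashenhurst and Kuznetsov [2,10]; see also [11]. A function that depends on all its variables is represented by a rooted tree whose leaves are the variables. We identify each node with its set of leaves. Every internal node has at least two children and is of one of three types:

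- a *prime* node computes a function of at least three inputs that has no modules except single inputs and the set of all inputs;
- a *XOR* node computes the parity of its children, or its negation;
- an *AND* node computes a conjunction, up to negating inputs and output.

A child of an AND node is *on* if it has the controlling value and *off* otherwise. No XOR node has a XOR child. If an AND node is a child of an AND node, then it is off whenever one of its own children is on. The theorem says that a tree with these properties is unique up to negating the values of nodes. Moreover, the modules are exactly the nodes and the unions of children of one AND or XOR node. Consequently,

$$\text{a node and a module are always disjoint or nested.}\tag{1}$$

The tree can be obtained from any read-once formula by decomposing its gates and merging adjacent nodes. Over $B_\ell$ this takes time $2^{O(\ell)}n^{O(1)}$, and prime nodes have at most $\ell$ children.

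**Claim 2.** *Let $v$ be an internal node of the tree of a read-once function over $B_\ell$.*

*(a) Suppose that $p$ assigns only variables of a module $A\subsetneq v$. Then $v$ is nonconstant under $p$, unless $v$ is an AND node and $p$ forces one of its children on. In particular, if $v$ is a child of an AND node, $p$ does not force $v$ on.*

*(b) If $v$ is not a XOR node, there are total assignments $q_{v,1},\dots,q_{v,\ell}$ to $v$ with the following property. For every module $A\subsetneq v$, fixing $v\setminus A$ as in a suitable $q_{v,i}$ makes the value of $v$ independent of $A$.*

*Proof.* The module $A$ lies in one child of $v$, or is a union of some but not all children of an AND or XOR node. One input cannot force the value of a prime function, since the other inputs would then form a module. This gives (a). For the same reason, a prime function is not of the form $y\oplus g$. So in (b) we can choose $q_{v,i}$ under which the $i$th child does not affect a prime node $v$. For an AND node, turn all children on. ∎

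We spend $n$ queries to discard the irrelevant variables, and assume from now on that $f$ depends on its whole set of variables $X$, with $|X|=n\ge2$. For the analysis, fix a read-once formula $\Phi$ for $f$ whose gates have fan-in between $2$ and $\ell$ and depend on all their inputs. Gates and their inputs are identified with the variable sets of the corresponding subformulae.

Given a *background* vector $b$ and a set $U\subseteq X$, let $f^U$ be the projection that fixes all variables outside $U$ as in $b$. For every subformula $S$ meeting $U$, the set $S\cap U$ is a module of $f^U$. Queries to $f^U$ are queries to $f$.

Finally, an algorithm that identifies members of a class $\mathcal C$ with probability $2/3$ needs at least $\log(2|\mathcal C|/3)$ yes–no queries. Disjunctions of disjoint two-variable conjunctions give the bound $\Omega(n\log n)$ for every basis containing $\wedge$ and $\vee$. For $B_\ell$ with $\ell\le n$, parities of arbitrary functions on $\lfloor n/\ell\rfloor$ fixed disjoint blocks give the further bound $\Omega(2^\ell n/\ell)$.

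## 3 Ordering the variables

The existence of the ordering in the next lemma is classical (see [9]). We need to find it with few queries. The lemma holds for all Boolean functions that depend on all their variables.

**Lemma 1.** *With $O(n\log n)$ relevance queries one can find a background $b$ and a numbering of $X$ such that $x_t\in R(f^{\{x_1,\dots,x_t\}})$ for every $t$.*

*Proof.* Start with the zero background and any temporary order. Put $I(U)=R(f^U)$. This operator is monotone, and $I(I(U))=I(U)$.

We keep a set $V$ with $I(V)=V$, initially empty, and a stack $w_1>\dots>w_k$ of variables outside $V$. Write $P=\{w_1,\dots,w_k\}$ and $U_i=V\cup\{w_1,\dots,w_i\}\cup\{x:x<w_i\}$. We maintain the conditions

$$w_i\in I(U_i)\quad(i\le k),\qquad w_i\notin I(U_{i+1}\setminus\{w_{i+1}\})\quad(i<k).$$

If the stack is empty, push the greatest variable outside $V$, so that $U_1=X$. If $w_k\notin I(V\cup P)$, use binary search to find the least $w$ with $w_k\in I(V\cup P\cup\{x:x\le w\})$, and push it. Then $w<w_k$ and $w\notin V$. The new second condition holds by minimality. The new first condition holds because freeing $w$ changed the set of relevant variables.

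If $w_k\in I(V\cup P)$, find the greatest $i$ such that $w_k\in I(V\cup W)$ for $W=\{w_i,\dots,w_k\}$. Let $Q\subseteq P$ and $J=I(V\cup Q)$. Since $I(J)=J$, the second condition shows that $w_j\in J$ implies $w_{j+1}\in J$ for $j<k$. By the choice of $i$, the set $J\setminus V$ is therefore empty or contains $W$. It follows that $I(V\cup W)=V\cup W$, while $I(V\cup Q)=V$ for all $Q\subsetneq W$. Thus

$$f^{V\cup W}=f^V\oplus\delta\cdot\prod_{w\in W}w$$

for some function $\delta\not\equiv0$ of $V$. Move the *block* $W$ from the stack to $V$. The sets $U_j$ with $j<i$ do not change.

Every variable is pushed once and popped once, so $O(n\log n)$ queries are made. Number the variables block by block. Let $b$ be $0$ on the first variable of each block and $1$ on the others. Fixing the last block as in $b$ has the same effect as fixing it to zero. By induction, this is true of any final sequence of blocks. The displayed formula now gives the lemma. ∎

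From now on, "first" refers to this numbering.

## 4 Arbitrary bases: algorithm overview

The algorithm keeps a nonempty set $V$, a background $b$ and a tree $T$. Call a subformula of $\Phi$ *vacant* if it is disjoint from $V$. The first invariant is:

**(I1)** The function $h=f^V$ depends on all of $V$, and $T$ is its tree. In every vacant subformula, flipping the first variable at the point $b$ changes the value of the subformula.

By Lemma 1, this holds for $V=\{x_1\}$.

We would like to enlarge $V$ at an amortized cost of $2^{O(\ell)}\log n$ queries per variable. This cannot be done in an arbitrary order. For example, let $h=y_1\vee\dots\vee y_m$. It takes $\Omega(m)$ queries to distinguish $h\oplus z$ from the functions that differ from it at one point with $z=1$ and exactly one $y_i=1$. All these functions are read-once over $B_3$. Our remedy is to certify each child of an AND node in advance, against all later extensions at once.

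Each AND node of $T$ has a *club*, which is either empty or a set of at least two of its children, called *members*. Its remaining children are *pending*. A node is *open* if it is pending or has a pending descendant. Every member $v$ stores a *probe* $r_v\in v$ and a list $P_v$ of at most $N$ partial assignments to $v$.

Here $N=2^{C\ell}\lceil\log n\rceil$ for a large absolute constant $C$. A probability is *negligible* if it is at most $(2^\ell n)^{-C'}$, where $C'$ can be made as large as desired by the choice of $C$.

For the analysis, define the *hull* $\bar v$ of a node $v$. If $v$ is a leaf, then $\bar v=v$. Otherwise, take the lowest gate of $\Phi$ containing $v$, and let $\bar v$ be the union of its inputs that meet $v$. By (1), we have $\bar v\cap V=v$. Also, $v'\subseteq v$ implies $\bar v'\subseteq\bar v$. If $a$ is a total assignment to $v$, then $\bar a$ denotes its extension to $\bar v$ by $b$. The other invariants are:

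**(I2)** For every member $v$, each $p\in P_v$ is a minimal assignment forcing $v$ on in $h$, and it kills in $f$ the probes of all other members of the club.

**(I3)** For every total assignment $a$ that turns a member $v$ on, $f_{\bar a}$ is a projection of $f_p$ for some $p\in P_v$.

**(I4)** An AND node with at least three children has at most one open child.

In particular, no node has more than two pending children.

**Fig. 1.** Algorithm $\mathcal A$: membership and relevance queries

1. Apply Lemma 1. Put $V=\{x_1\}$ and identify $h$.
2. While $V\ne X$:
   - (a) If no node is pending, let $z$ be the first variable outside $V$. Find a minimal set $Z$ with $z\in R(f^{V\cup Z})$ and go to 2d.
   - (b) Take a deepest node $u$ with a pending child. For each pending child, draw a list and choose a probe. Choose $\ell$ members of the club of $u$ as *hubs*, or all members if there are fewer. Consider all ordered pairs $v,v'$ of distinct children such that one is pending and the other is pending or a hub. For each $p\in P_v$, ask whether $p$ kills $r_{v'}$.
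   - (c) If all these probes are killed, add the pending children of $u$ to its club and start the next iteration. Otherwise take $p$ and $r=r_{v'}$ that failed, and find a minimal set $Z$ with $r\in R((f^{V\cup Z})_p)$.
   - (d) Identify $h'=f^{V\cup Z}$.
   - (e) Update $V$, $b$, $T$ and the clubs.
3. Output $T$.

An iteration that reaches step 2d is called an *insertion*. The three lemmas below assume that (I1)–(I4) hold at the start of the iteration.

**Lemma 2.** *The set $Z$ can be found with $O(\ell\log n)$ relevance queries, so that:*

*(i) $Z$ is nonempty and $h'$ depends on all of $V\cup Z$;*

*(ii) $Z$ consists of the first variables of some vacant inputs of one gate $G$ that meets $V$;*

*(iii) in the tree of $h'$, the set $Z$ is a union of children of one node $w$ that meets $V$. On step 2c, this node contains a variable assigned by $p$.*

We can now describe step 2e. For each maximal module $W\subseteq Z$ of $h'$, choose two adjacent assignments that give $W$ different values. Reset $b$ on $W$ to the one that preserves the value of $W$, and keep only the variable in which they differ. Let $Z^+$ be the set of kept variables.

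The new state has $V^+=V\cup Z^+$, function $h^+$ and tree $T^+$. This tree is that of $h'$ with each $W$ replaced by a leaf, and $h$ is a projection of $h^+$. The leaves in $Z^+$ are children of $w$, and there is only one of them unless $w$ is prime. So *at most one child of any AND or XOR node of $T^+$ meets $Z^+$.*

Clubs are inherited as follows. Let $v^+$ be a child of an AND node of $T^+$ such that $v=v^+\cap V$ was a member. It remains a member, with the same list and probe, if $v^+=v$ or if the leaves $Z^+$ lie at distance at least $\ell$ below $v^+$. Clubs left with one member are made empty.

To describe the effect of an insertion, put $M=G\cap V$. Let $M_1,\dots,M_k$ be the nonempty intersections of $V$ with the inputs of $G$. Then $k+|Z|\le\ell$, and for some $H$ and $\gamma$,

$$h=H\bigl(h[M],\,V\setminus M\bigr),\qquad h'=H\bigl(\gamma(h[M_1],\dots,h[M_k],Z),\,V\setminus M\bigr).\tag{2}$$

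The *site* $c^*$ is the smallest node of $T$ properly containing $M$, or the root if $M=V$. We partition it into at most $2\ell$ *parts*. The sets $M_i$ are parts. The remainder $c^*\setminus M$, if nonempty, is one part when $c^*$ is an AND or XOR node, and is split into children of $c^*$ when $c^*$ is prime.

For any partition of an internal node $c$ into $m$ modules, the *skeleton* consists of $c$ and the nodes inside $c$ that are not contained in a part. The *slots* of a skeleton node are its skeleton children and the parts that are unions of its children. They partition that node. There are at most $m$ skeleton nodes and fewer than $2m$ slots. The site has at most $\ell$ skeleton nodes and at most $3\ell$ slots in total.

**Claim 3.** *(a) The parts and $c^*\cup Z$ are modules of $h'$. A node of $T$ that is not a module of $h'$ is a skeleton node or an ancestor of $c^*$.*

*(b) The tree $T^+$ is obtained from $T$ by replacing the subtree at $c^*$. The leaves $Z^+$ lie at distance at most $\ell$ below $c^*\cup Z^+$, and at distance less than $\ell$ below any of their ancestors contained in $M\cup Z^+$.*

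*(c) For a node $v$ of $T$, the set $Z$ meets $\bar v$ iff $M\subsetneq v$. In that case $G$ lies inside one of the inputs that form $\bar v$.*

*Proof.* Part (a) follows from (2) and (1). If $M\ne V$, then (2) also shows that the operation at the top of $c^*$ is unchanged. By uniqueness, so is the tree outside $c^*$. By (1), a node of $T^+$ that meets $Z^+$ and lies in $M\cup Z^+$ is a union of sets $M_i$ and variables of $Z^+$. There are at most $\ell$ of these, which gives (b).

For (c), each input forming the hull of an internal node $v$ meets $V$ in a nonempty proper subset of $v$. If it contains a variable of $Z$, it contains $G$. Conversely, if $M\subsetneq v$, then $G$ meets $v$ without containing it, and so lies in such an input. ∎

Call two children of a XOR node of $T$ *linked* if their union is a module of $h'$. Together with equality, this is an equivalence relation. If the node $x$ has $s$ children and the classes have sizes $s_1,s_2,\dots$, put

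$$\mu(x)=\log\frac{s!}{s_1!\,s_2!\cdots}.$$

Let $\mu$ be the sum of $\mu(x)$ over the XOR nodes contained in the site.

**Lemma 3.** *Lists can be drawn without queries so that, except with negligible probability, an iteration preserves (I1)–(I4) provided that step 2d is correct. An insertion decreases the number of members by at most $O(\ell)$.*

**Lemma 4.** *Step 2d can be performed with negligible error probability and an expected number of $2^{O(\ell)}(\log n+\mu)$ queries.*

Lemmas 2, 3 and 4 are proved in Sections 5, 6 and 7. All their subroutines run in expected time $2^{O(\ell)}n^{O(1)}$.

**Theorem 1.** *There is a randomized algorithm that identifies any $n$-variable read-once function over $B_\ell$ with probability at least $2/3$, makes at most $2^{O(\ell)}n\log n$ membership and relevance queries, and runs in time $2^{O(\ell)}n^{O(1)}$.*

*Proof.* Consider a run of $\mathcal A$ up to its first error. There are fewer than $n$ insertions. Every other iteration adds a member, and there are never more than $2n$ members. By Lemma 3, there are $O(\ell n)$ iterations, so the probability of an error is below $1/10$. Step 2b makes $O(\ell N)$ queries per iteration.

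It remains to bound the sum of $\mu$ over all insertions. Let $\Psi(T)$ be the sum of $\log s!$ over the XOR nodes of $T$, where $s$ is the number of children. By Claim 3(b), XOR nodes outside the site keep their degrees. At most $\ell$ XOR nodes inside $c^*\cup Z^+$ have a child meeting $Z^+$. Ignoring these children lowers $\Psi(T^+)$ by at most $\ell\log n$.

Now consider the remaining children of a XOR node of $T^+$ inside $c^*\cup Z^+$. If there are at least two, they are pairwise linked children of a XOR node of $T$ inside $c^*$. Children of different nodes of $T^+$ are not linked. Therefore

$$\Psi(T^+)\le\Psi(T)-\mu+\ell\log n.$$

Since $\Psi$ starts at zero and is nonnegative, the sum of $\mu$ is at most $\ell n\log n$.

The expected number of queries up to the first error is thus $2^{O(\ell)}n\log n$. Stop the run when the number of queries or the time exceeds ten times its expected bound. Markov's inequality completes the proof. ∎

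*Remark.* The error probability can be reduced by repetition, since trees are canonical. A relevance query can be answered with two of the counting queries of [6], so Theorem 1 holds in that model too.

## 5 Proof of Lemma 2

Take any read-once formula, of any fan-in, for a projection $f^U$ with $U\supseteq V\cup Z$. A variable of $Z$ lies in a maximal subformula disjoint from $V$. We say that it is *attached* to the gate that this subformula feeds. We first show that all variables of a minimal set $Z$ are attached to the same gate.

On step 2a, let $G$ be the gate to which $z$ is attached. The output of $G$ already matters in $h$, and the inputs of $G$ that meet $V$ are already nonconstant. By Claim 1, the relevance of $z$ depends only on the other inputs of $G$. So $Z$ contains no variable attached elsewhere.

On step 2c, the assignment $p$ kills $r$ in $h$, and no proper part of $p$ does. Take a lowest gate $G$ with attached variables, and let $Z_G$ be the set of these variables. By minimality of $Z$, fixing $Z_G$ to the background kills $r$. There are two cases.

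- *The variable $r$ is not in $G$.* By Claim 1(a), $G$ is constant under $p$ when $Z_G$ is fixed, and nonconstant when $Z_G$ is free. Hence $p$ assigns a variable of $G$. Dropping the assignments inside $G$ makes $G$ nonconstant and makes $r$ relevant in $h$. Freeing $Z_G$ gives $G$ the same status, so it also makes $r$ relevant.
- *The variable $r$ is in $G$.* By Claim 1(b), $r$ is relevant to $G$ under $p$ when $Z_G$ is free, but not when it is fixed. By minimality, $p$ lies entirely inside $G$. The output of $G$ matters in $h$, so freeing $Z_G$ again makes $r$ relevant.

In both cases $Z=Z_G$, and $G$ contains a variable assigned by $p$. Minimality gives (i). Applying the above to the tree of $h'$ gives (iii).

The condition required of $Z$ is monotone, holds for $X\setminus V$, and is tested with one query. Start with $Z=\emptyset$. While the condition fails, use binary search to find the least $t$ for which it holds on $Z\cup(\{x_1,\dots,x_t\}\setminus V)$, and add $x_t$ to $Z$. The indices decrease, and the resulting set is minimal.

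By (I1), a maximal vacant subformula of $\Phi$ becomes nonconstant as soon as its first variable is freed, and that variable is then relevant to it. By Claim 1, freeing its later variables cannot change the condition. So each $x_t$ found is the first variable of a maximal vacant subformula. Applying the first part of the proof to $\Phi$ gives (ii). In particular $|Z|<\ell$, which bounds the number of searches. ∎

## 6 Proof of Lemma 3

We begin with a distribution that will also be used in Section 7. Every internal node has a *base distribution* on the values of its children. For prime and XOR nodes it is uniform. For an AND node, pending children get independent uniform values. With probability $1/2$ all members are off, and otherwise they too get independent uniform values.

A *random assignment* to a node $c$ is generated from the root down. The value of $c$ is uniform. The children of each node receive values from its base distribution, conditioned on the value already chosen for that node.

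Suppose that $c$ is partitioned into modules. The *pattern* of a total assignment $a$ to $c$ is the vector of values of the parts. We say that $a$ *mutes* a part $P$ if $P$ is a slot of an AND node, $P$ contains a member of its club, and some member of that club outside $P$ is on.

**Claim 4.** *Let an internal node $c$ be partitioned into $m$ modules of $h$. Let $U\supseteq V$ be such that every part is a module of $f^U$, and $U\cap\bar v=v$ for all nodes $v\subsetneq c$.*

*(a) An assignment that turns on a member $v\subsetneq c$ kills, in $f^U$, the probes of the other members of its club. Reassigning a muted part changes neither $(f^U)_a$ nor the value of any skeleton node.*

*(b) By reassigning muted parts, any $a$ can be turned into an assignment whose pattern has probability at least $2^{-5m}$ under a random assignment to $c$.*

*Proof.* If $a'$ is a total assignment to $v$, then $(f^U)_{a'}$ is a projection of $f_{\bar{a}'}$. The first statement of (a) thus follows from (I3) and (I2). A muted part is a module containing a killed probe, so Claim 1(b) gives the second.

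For (b), turn on a member in every muted part. Afterwards, each AND node of the skeleton is in one of two states. Either all its members are off, or every part among its slots that contains a member contains one that is on.

Consider a skeleton node with $d$ slots. The present values of its slots have base probability at least $2^{-3-d}$. For prime and XOR nodes this is clear. For an AND node, prescribe the values of the at most two pending children. In the first state, also require all members to be off. In the second, prescribe the values of the members that are skeleton nodes, and require one designated member of each part containing members to be on.

The slot values determine the value of the node, so conditioning on that value only increases the probability. Multiplying over the skeleton gives at least $2^{-1-3m-(2m-1)}=2^{-5m}$. ∎

*Drawing a list.* If the pending child $v$ is a leaf, its list consists of the assignment that turns it on. Otherwise draw $N$ random assignments to $v$, keep those that turn it on, and shrink each to a minimal assignment forcing $v$ on.

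Apply Claim 4 with $U=V\cup(X\setminus\bar v)$, taking as parts the intersections of $v$ with the inputs forming $\bar v$. Here $m\le\ell$, and $(f^U)_a=f_{\bar a}$ depends only on the pattern of $a$. Except with negligible probability, every pattern of probability at least $2^{-5\ell}$ is drawn. Then for every $a$ that turns $v$ on, some drawn assignment $a'$ turns $v$ on and has $f_{\bar a'}=f_{\bar a}$. This is (I3).

Killing a probe need not kill the whole child that contains it, because that child need not be a module of $f$. The next claim shows that $\ell$ hubs are enough to get around this.

**Claim 5.** *Let $v,v_1,\dots,v_\ell$ be distinct children of a node of $T$, and let $r_i\in v_i$. If $p$ assigns only variables of $v$ and kills every $r_i$, then it kills all variables of some $v_i$.*

*Proof.* For each $i$ there is a gate $G_i$ of $\Phi$ with an input $S_i\ni r_i$ on which $G_i$ does not depend once $p$ is applied to its other inputs. So $p$ kills all of $S_i$, and it makes some other input of $G_i$ constant. That input meets $v$.

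If $v_i\subseteq S_i$ for some $i$, we are done. Otherwise (1) gives $S_i\cap V\subsetneq v_i$ for all $i$. Also by (1), $G_i$ contains both $v$ and $v_i$. Thus all the gates $G_i$ lie on one path.

Suppose that $G_j$ is strictly below $G_i$. The input of $G_i$ containing $G_j$ is the only one that meets $v$, so it is constant under $p$, and all of $v_j$ is killed. If instead all $G_i$ coincide, this gate has the $\ell$ distinct inputs $S_i$ and a further input meeting $v$, which is impossible. ∎

*Joining a club.* Suppose that all tests on step 2b succeed. By (I4), either the club is empty and $u$ has exactly two children, or there is exactly one pending child $v$. The only untested pairs consist of $v$ and a member $v'$ that is not a hub. In this case there are $\ell$ hubs.

Every $p\in P_v\cup P_{v'}$ kills the probes of all hubs. By Claim 5, it kills all variables of some hub $v_i$. Hence $f_p=f_{p\cup p_i}$ for any $p_i\in P_{v_i}$. Since $p_i$ kills both $r_v$ and $r_{v'}$, so does $p$. This proves (I2), and the other invariants are clearly preserved.

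It remains to consider an insertion.

*Invariant (I1).* The function $h^+$ depends on all of $V^+$ by Lemma 2(i) and the construction. Suppose that a vacant subformula contains a variable whose background was changed. By Lemma 2(ii), this is its first variable and its only changed one. Flipping that variable still changes the value of the subformula.

*Invariant (I2).* The union of two members of a new club is a module of $h^+$ that computes an AND of them. Fixing $Z^+$ shows that they come from children of one AND node of $T$, with the same controlling values. So they were in the same club.

Statements about killing in $f$ remain true. Each $p\in P_v$ kills the probe of another member, and so forces $v^+$ on. No proper part of $p$ does so, since none does in the projection $h$.

*Invariant (I3).* If $v^+=v$, then $\bar v\cap V^+=v$. By Claim 3(c), $Z$ misses $\bar v$, and nothing changes.

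Otherwise the distance condition, Claim 3(b) and (1) give $M\subsetneq v$. By Claim 3(c), the insertion takes place inside one input of the hull, so the hull stays the same. Let $a^+$ turn $v^+$ on. Each input of the hull is nonconstant in $h$. So some assignment $a$ to $v$, with the old background, gives these inputs the values that $a^+$ gives them with the new background. The two induced projections of $f$ coincide. Hence $a$ kills the other members in $h$, which means that it turns $v$ on. The old invariant now applies to $a$.

*Invariant (I4).* Let $u^+$ be an AND node of $T^+$ with at least three children. Let $y$ be its child that meets $Z^+$, if there is one, and call the other children *old*. The old children are children of one AND node $\tilde u$ of $T$, and their subtrees and the clubs inside them are unchanged. The set $y\cap V$, if nonempty, is a union of other children of $\tilde u$.

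If $y$ does not exist, (I4) for $u^+$ follows from (I4) for $\tilde u$. If $y$ exists, we show that no old child was open. Then at least two members survive, and only $y$ can be open.

After step 2a there is nothing to prove. After step 2c, let $p\in P_v$ and $r\in v'$ be the failed test, so that $r\in R(h^+_p)$. By Lemma 2(iii), the node $w\subseteq u^+$ meets $v$. Hence $\tilde u\subseteq v$ or $\tilde u\supseteq u$. In the first case $\tilde u$ has no open child, by the choice of $u$. So let $\tilde u\supseteq u$.

Suppose that $w=u^+$, so that $y$ is a single new leaf. If $\tilde u\ne u$, then $u$ lies in an old child, inside which $p$ still kills $r$. If $\tilde u=u$, then $p$ forces the old child $v$ on and kills $y$, so $h^+_p=h_p$. Both cases contradict $r\in R(h^+_p)$.

Therefore $w\subseteq y$, and $y$ contains the child of $\tilde u$ that contains $v$. Now $\tilde u$ has at least three children, and so at most one open child. If $\tilde u\ne u$, this child contains $u$ and lies in $y$. If $\tilde u=u$, it is the pending one of $v$ and $v'$.

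The only remaining possibility is that $v'$ is pending and old, and $v$ is a hub. Then another old child is a member, and $p$ kills its probe by (I2). So $p$ forces $y$ on in $h^+$ and kills $r$, a contradiction.

*Lost members.* Clubs of nodes that lie inside a part or are disjoint from the site survive intact. A skeleton node loses at most one member per slot, because two members in the same part stay together. By Claim 3(b), the only other members that can be lost are the site, its $\ell$ nearest ancestors, and one sibling of each. The total is $O(\ell)$. ∎

## 7 Proof of Lemma 4

If $|V|=1$, we simply tabulate $h'$. Otherwise we find a short list of nodes that includes the site, build a hypothesis for each, and select the correct one. In this section, killing refers to $h'$, and $z$ is a fixed variable of $Z$.

**Claim 6.** *Given a node $u$, one can list at most $2^{\ell+1}$ of its children with $2^{O(\ell)}\log n$ queries, so that any child $j$ with $M\subsetneq j$ is listed.*

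*Proof.* If $u$ is prime, list all its children.

Let $u$ be a XOR node. For each $i\le\ell$, apply the assignments $q_{j',i}$ of Claim 2(b) to the children $j'$ in order, assigning leaves arbitrarily. Use binary search to find the child at which $z$ is killed, if any, and list it. Fixing children other than $j$ does not affect the relevance of $z$. By (2), some $q_{j,i}$ kills $z$. So $j$ is listed.

Let $u$ be an AND node. List its last child, and take a variable $r$ in it. Choose for each child a total assignment that turns it off, and let $p_i$ be the union of these assignments over the first $i$ children. Consider the conditions "$p_i$ kills $z$" and, for each total assignment $\zeta$ to $Z$, "$p_i\cup\zeta$ kills $r$". For each condition, use binary search over the children other than the last to find one at which it turns from false to true, and list that child.

Suppose that $j$ is the $m$th child and is not the last. By (2) and Claim 2(a), no $\zeta$ forces $j\cup Z$ on. So all the conditions are false for $i<m$. For $i\ge m$, the value of $j\cup Z$ is a function of $\zeta$. If it is always off, then $z$ is killed. Otherwise some $\zeta$ turns it on and kills $r$. Thus one of the conditions switches exactly at $m$. ∎

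**Claim 7.** *With $2^{O(\ell)}\log n$ queries one can find a list of $2^{O(\ell)}$ nodes that includes $c^*$.*

*Proof.* Label the children of a prime node with their indices. Label the first child of an AND or XOR node with $1$, and its other children with $2$. The children with a given label form a proper submodule of their parent.

Let $d\ge2$. For each triple $(\lambda,\lambda',i)$ of numbers at most $\ell$, consider the internal non-XOR nodes $v$ at depth $d$ that have label $\lambda$ and whose parent has label $\lambda'$. Apply $q_{v,i}$ to all of them at once, and ask whether $z$ is killed. If it is killed for some triple, we say that there is an *alarm* at depth $d$. Alarms have two properties.

First, if a non-XOR node at depth $d$ properly contains $M$, there is an alarm. This follows from (2) and Claim 2(b).

Second, an alarm yields a node $y$ at depth $d-2$ that is not a module of $h'$. Indeed, Claim 2(a), applied to a node at depth $d-2$ and to its children, shows that this node stays nonconstant in $h$. Apply the assignment inside these nodes one at a time, and use binary search to find a node $y$ at which $z$ becomes killed. By Claim 1(a), $y$ is not a module of $h'$.

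Call $d$ *marked* if $d=1$ or there is an alarm at depth $d$ or $d+1$. Depth $n$ is not marked. Binary search finds a marked $d$ such that $d+1$ is not marked. Of two adjacent nodes, at least one is not a XOR node. So by the first property, $c^*$ has depth at most $d+1$.

If $d=1$, let $y$ be the root. Otherwise there is an alarm at depth $d$, and we take the node $y$ that it yields. By Claim 3(a), either $c^*$ is $y$ or one of its $\ell$ nearest ancestors, or $c^*$ lies at most three levels below $y$. List $y$, these ancestors, and all nodes reached from $y$ by at most three successive applications of Claim 6. ∎

Now fix an internal node $c$ from the list. Assign $V\setminus c$ so that $h$ becomes $h[c]$, and let $\varphi$ be the resulting projection of $h'$. If $c=c^*$, then $\varphi=h'[c\cup Z]$.

We grow a set $D$ of nodes, initially $\{c\}$. Its *frontier* consists of the children of nodes in $D$ that are not themselves in $D$. For each frontier node, fix one assignment for each of its two values. Given an assignment $a$ to $c$, let $a^\circ$ be obtained by using, in every frontier node, the fixed assignment with the same value.

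A *trial* takes a random assignment $a$ to $c$ and a uniform assignment $\zeta$ to $Z$, and compares $\varphi(a,\zeta)$ with $\varphi(a^\circ,\zeta)$. If they differ, binary search between $a$ and $a^\circ$ finds a frontier node that is not a module of $h'$, and we add it to $D$. We stop after $N$ consecutive trials without a difference. We discard $c$ if $D$ gets more than $\ell$ nodes, or if its prime nodes get more than $3\ell$ children in total. This stage makes $2^{O(\ell)}\log n$ queries.

**Claim 8.** *The node $c^*$ is never discarded. Except with negligible probability, all nodes of its final frontier are modules of $h'$.*

*Proof.* By Claim 3(a), $D$ stays inside the skeleton, which proves the first statement. By Claim 3(a,c), Claim 4 applies with $U=V\cup Z$.

Suppose that some frontier node is not a module of $h'$. Then $\varphi(a,\zeta)\ne\varphi(a^\circ,\zeta)$ for some $a$ and $\zeta$. Reassign a part $P$ that is muted at a node $x$. By Claim 4(a), the left side does not change. We check that the right side does not change either.

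- If $x\notin D$, then $x$ lies in a frontier node that belongs to the skeleton. This node keeps its value, so $a^\circ$ is unchanged.
- If $x\in D$, then $P$ is a union of frontier nodes, and $a^\circ$ also mutes $P$. The assignment $a^\circ$ changes only inside $P$, so Claim 4(a) applies to it.

By Claim 4(b), we may therefore assume that the pattern of $a$ has probability at least $2^{-10\ell}$.

The pattern of $a$ determines that of $a^\circ$. Indeed, each part is either a union of frontier nodes and keeps its value, or lies in a frontier node of the skeleton, whose value is determined by the pattern. Since $\varphi$ depends only on the pattern and on $\zeta$, a trial finds a difference with probability at least $2^{-11\ell}$. ∎

Merge the frontier nodes that are members of the same club into one *unit*, and let every other frontier node be a unit by itself. Units are modules of $h$.

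For $c=c^*$, they are also modules of $h'$ whenever the frontier nodes are. To see this, consider a merged unit. By Claims 4(a) and 1(b), any of its members that is on kills all its other members. So all assignments with some member on induce the same projection as one fixed assignment with all members on. All assignments with every member off also induce the same projection.

Reduce each unit to a single variable, by fixing its other variables so that it stays nonconstant. Let $\psi$ be the resulting projection of $\varphi$. Divide its variables into *groups*: variables of linked children of a XOR node in $D$ form one group, and every other variable forms a group by itself. The groups are not known to the algorithm, but $\psi$ depends only on their parities.

For every $c$ that was not discarded, there are at most $12\ell$ groups. The set $Z$ contributes at most $\ell$, the AND nodes at most $3\ell$, and the prime nodes at most $3\ell$. The XOR nodes in the skeleton of $c^*$ contribute at most $3\ell$, one per slot. Any other XOR node $x$ contributes at most two, because all its children, except possibly one containing the site, are linked. For the same reason, $\mu(x)\le\log n$ for such a node.

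Call two variables *twins* if flipping both never changes $\psi$. This is an equivalence relation, and variables in the same group are twins.

**Claim 9.** *Let $S$ be the set of variables of $\psi$ that come from the frontier children of a XOR node $x\in D$. The twin classes in $S$ can be found, with negligible error probability, using an expected number of $2^{O(\ell)}(\log n+\mu(x))$ queries.*

*Proof.* Put $s=|S|$ and $m=12\ell$. Choose a uniformly random pivot $y\in S$ and put $S'=S\setminus\{y\}$.

For $i=0,1,\dots,N$, make $2^{m+4}$ tests as follows. Choose a random set $J_0\subseteq S'$ of size $\min\{2^i,|S'|\}$, a uniform subset $J\subseteq J_0$ and a uniform point $a$. Compare $\psi(a)$ with the value obtained by flipping the pair $\{y,y'\}$ for each $y'\in J$ in turn. If the values differ, binary search with at most $i$ queries finds a variable that is not a twin of $y$. Remove it from $S'$ and restart from $i=0$. When all levels pass, declare $S'\cup\{y\}$ a class, and repeat the procedure on the removed variables.

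Suppose that $t'\ge1$ non-twins of $y$ remain and $2^i\ge s/t'$. Then $J_0$ contains one with probability at least $1/2$. The shifts that preserve $\psi$ form a linear subspace, so the chosen shift then lies outside it with probability at least $1/2$. Such a shift changes $\psi(a)$ with probability at least $2^{-m}$. Hence level $i$ passes with probability below $1/2$. So the chance of missing a non-twin is negligible, and finding the next one takes an expected number of $2^{O(\ell)}\log(2s/t')$ queries.

If $t$ variables lie outside the group of $y$, summing over $t'\le t$ bounds the expected cost by $2^{O(\ell)}(\log n+t\log(6s/t))$. The same bound covers the later pivots, since there are at most $m$ of them and they work on sets of size at most $t$.

Let $t^*$ be the number of variables outside a largest group. The pivot misses this group with probability $t^*/s$, and $t\log(6s/t)=O(s)$ always. So the expectation of $t\log(6s/t)$ is $O(t^*\log(6s/t^*))$.

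Finally, $\mu(x)$ is at least the logarithm of the multinomial coefficient of the groups in $S$. If $t^*\le s/2$, this is at least $t^*\log(s/t^*)$. Otherwise some union of groups has between $s/4$ and $3s/4$ elements, and it is at least $s/4$. In both cases $t^*\log(6s/t^*)=O(\mu(x))$. ∎

Apply Claim 9 to all XOR nodes in $D$. Then tabulate $\psi$ as a function of the parities of the classes found and of its other variables. This takes at most $2^{12\ell}$ queries. The *hypothesis* for $c$ is obtained from $h$ by replacing $h[c]$ with $\psi$, evaluated on $Z$ and the values of the units. Except with negligible probability, the hypothesis for $c^*$ equals $h'$.

As long as two different hypotheses remain, find a point where they disagree and eliminate one with a membership query. Such a point can be computed in time $2^{O(\ell)}n^{O(1)}$. Indeed, fix $\zeta$. In either hypothesis, the variables below a node of $T$, or below an initial segment of its children, act only through $O(\ell)$ bits. So the jointly reachable values of these bits can be listed from the leaves to the root.

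The surviving hypothesis is a read-once formula with gates of fan-in $O(\ell)$, and we compute its tree. Summing the costs over the $2^{O(\ell)}$ listed nodes proves Lemma 4. ∎

## 8 Deterministic algorithms and weaker queries

In the next theorem, algorithms are deterministic decision trees, and we make no claim about the time needed to construct them.

**Theorem 2.** *Read-once functions over $B_\ell$ can be identified deterministically with $2^{O(\ell)}n^2$ membership and relevance queries. If $B\subseteq B_\ell$ and no function in $B$ has $x\oplus y$ or its negation as a projection, then $2^{O(\ell)}n\log n$ queries suffice for read-once functions over $B$.*

*Proof.* By the union bound, any $K$ events of probability at least $\varepsilon$ are all hit by some set of $O(\varepsilon^{-1}\log 2K)$ points.

In drawing lists and in Claim 8, we only need every pattern of probability at least $2^{-10\ell}$ to occur, for every partition into at most $2\ell$ modules. There are at most $(2\ell)^n2^{2\ell}$ such events. So $2^{O(\ell)}n$ fixed assignments, combined with all $\zeta$, can replace the random ones.

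The only other use of randomness is Claim 9. There are at most $(12\ell)^n2^{2^{12\ell}}$ possibilities for $\psi$. Any two of them are determined by $24\ell$ linear forms, and so differ on at least a $2^{-24\ell}$ fraction of points. Hence $2^{O(\ell)}n$ fixed points identify $\psi$. Each of the $O(\ell n)$ iterations now costs $2^{O(\ell)}n$ queries.

Under the second assumption, the tree of a projection of a gate has no XOR nodes. Neither, then, does the tree of any projection of $f$, and Claim 9 is never used. The event exhibited in the proof of Claim 4(b) is a conjunction of $O(\ell)$ conditions. Each of them prescribes the value of a node or says that all members of a club are off. There are only $n^{O(\ell)}$ such events, so $2^{O(\ell)}\log n$ fixed assignments hit all those of probability at least $2^{-10\ell}$. Each iteration costs $2^{O(\ell)}\log n$ queries. ∎

**Theorem 3.** *Let $k=\lfloor\ell/2\rfloor$ and $m=\lfloor n/k\rfloor\ge2$. Any randomized algorithm that identifies read-once functions over $B_\ell$ with probability $2/3$ needs at least $m^k/3$ membership and subcube identity queries.*

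*Proof.* Let $g=\bigwedge_{i=1}^k\bigvee_{j=1}^m x_{ij}$, and fix any leftover variables. For each of the $m^k$ minimal true points $\alpha$, let $g^\alpha$ be $g$ with its value at $\alpha$ changed to $0$. This function is determined by the $k$ variables equal to $1$ in $\alpha$ and the $k$ disjunctions of the other variables in each row. So it is read-once over $B_\ell$.

Every query distinguishes $g$ from at most one $g^\alpha$. This is clear for membership queries. If $g$ is constant on a subcube and $g^\alpha$ is not, then $\alpha$ is the least point of the subcube. If $g^\alpha$ is constant on it and $g$ is not, then $\alpha$ is the only true point of $g$ in it.

For a uniformly random $\alpha$, the runs of a $q$-query algorithm on $g$ and on $g^\alpha$ therefore differ with probability at most $q/m^k$. This probability must be at least $1/3$. ∎

## 9 Conclusions

For every finite basis containing conjunction and disjunction, the randomized complexity of identifying read-once functions with membership and relevance queries is $\Theta(n\log n)$. The basis affects only a factor of $2^{O(\ell)}$, whereas with subcube identity queries it affects the exponent of $n$.

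The same bound holds deterministically for bases without parity projections. For the remaining bases we have proved only a quadratic deterministic bound, and we do not know whether randomness is needed to handle large parity nodes. We also leave open whether the counting queries of [6] reduce the complexity to $O(n)$ over every finite basis.

## References

1. D. Angluin, L. Hellerstein, M. Karpinski. Learning read-once formulas with queries. *Journal of the ACM.* 40 (1993). P. 185–210.
2. R. L. Ashenhurst. The decomposition of switching functions. *Annals of the Computation Laboratory of Harvard University.* 29 (1959). P. 74–116.
3. A. Blum, L. Hellerstein, N. Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. *Journal of Computer and System Sciences.* 50 (1995). P. 32–40.
4. N. H. Bshouty, T. R. Hancock, L. Hellerstein. Learning Boolean read-once formulas over generalized bases. *Journal of Computer and System Sciences.* 50 (1995). P. 521–542.
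5. N. H. Bshouty, T. R. Hancock, L. Hellerstein, M. Karpinski. An algorithm to learn read-once threshold formulas, and transformations between learning models. *Computational Complexity.* 4 (1994). P. 37–61.
6. D. V. Chistikov. Using relevance queries for identification of read-once functions. Available at people.mpi-sws.org/~dch/pub/arfict.pdf.
7. D. V. Chistikov. Checking tests for read-once functions over arbitrary bases. In: Proc. CSR 2012, *Lecture Notes in Computer Science*, vol. 7353 (2012). P. 52–63.
8. D. V. Chistikov, A. A. Voronenko. Learning read-once functions using subcube identity queries. arXiv:1007.1073 (2010).
9. R. O. Davies. Two theorems on essential variables. *Journal of the London Mathematical Society.* 41 (1966). P. 333–335.
10. A. V. Kuznetsov. On read-once switching circuits and read-once compositions of functions in the algebra of logic. *Trudy Matematicheskogo Instituta Steklova* (*in Russian*). 51 (1958). P. 186–225.
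11. R. H. Möhring, F. J. Radermacher. Substitution decomposition for discrete structures and connections with combinatorial optimization. *Annals of Discrete Mathematics.* 19 (1984). P. 257–356.
12. B. A. Subbotovskaya. On comparing bases for implementing Boolean functions with formulae. *Dokl. AN SSSR* (*in Russian*). 149 (1963). P. 784–787.
13. A. A. Voronenko, D. V. Chistikov. Learning read-once functions using subcube parity queries. *Computational Mathematics and Modeling.* 22 (2011). P. 81–91.
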